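\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mnet}{\mathsf{m}_{\mathrm{ave}}}
\newcommand{\Cnet}{\mathsf{C}_{\mathrm{ave}}}
\newcommand{\xnet}[1]{\bm{x}_{\mathrm{ave},#1}}
\newcommand{\lam}{\bm{\lambda}^{(\delta)}}
\newcommand{\lnet}{\bm{\lambda}^{(\delta)}_{\mathrm{ave}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Limit Laws of\\ Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the Adaptive Social Learning (ASL) strategy of Bordignon,
Matta, and Sayed. For small step-sizes, its steady-state log-belief ratios are
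known to $i)$ concentrate around a positive vector, which makes learning
{\em consistent}; and $ii)$ have {\em Gaussian} fluctuations. We obtain both
results from one elementary argument, under the original moment conditions and
without independence across agents. A triangle inequality removes the network.
The data are then exchanged for constant or Gaussian surrogates, and the error
of this exchange is controlled by the same recursion that drives the algorithm.
The proof uses no characteristic functions, no moment expansions, and no
previously established law of large numbers or central limit theorem.
\end{abstract}

\section{Introduction}
Social learning lets a network of agents choose among competing hypotheses by
combining private observations with the beliefs of
neighbors~\cite{Nedic,Lalitha,Book}. To keep the agents responsive to change,
Bordignon, Matta, and Sayed~\cite{BMS20} proposed the Adaptive Social Learning
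(ASL) strategy, which discounts past evidence by a factor $1-\delta$ at every
step. They showed that the log-belief ratios reach a steady state, and that this
state obeys a weak law and a central limit theorem as $\delta\to0$. The proofs
appeared in~\cite{BMS21}; see also the monograph~\cite{Book} and the earlier
study of adaptive detection in~\cite{MBMS}.

An example conveys our approach. Take one agent and two hypotheses. The
log-belief ratio is then driven by the log-likelihood ratios $\bm{x}_i$ through
\begin{equation}
\bm{\lambda}_i=(1-\delta)\bm{\lambda}_{i-1}+\delta\,\bm{x}_i .
\label{eq:toy}
\end{equation}
A constant input produces a constant steady state, and a Gaussian input produces
a Gaussian one. For these inputs the limit laws are evident. Now run
\eqref{eq:toy} once on the true data and once on such a surrogate. A suitable
distance $D_i$ between the two normalized outputs turns out to satisfy
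\begin{equation}
D_i\le(1-\delta)D_{i-1}+\delta\,\omega(\delta),\qquad D_0=0,
\label{eq:key}
\end{equation}
where $\omega(\delta)\to0$ is a Taylor remainder. Hence
$D_i\le\omega(\delta)$ at all times, and the limit laws pass to the true data.

The route laid out in~\cite{BMS20} is longer. It splits the steady state into
one series per agent, with weights that depend on the powers of the combination
matrix. A five-part lemma gives the convergence, mean, weak law, variance, and
asymptotic normality of a scalar series of this type. The scalar limits must
then be assembled across hypotheses and agents, and the Gaussian limit is stated
for independent agents.

The contribution of this work is to shorten that route in two ways.
First, we discard the network {\em before} taking any limit
(Lemma~\ref{lem:net}). This makes the mean and variance expansions unnecessary,
and leaves no per-agent limits to assemble. Second, we replace the separate weak
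law and central limit arguments by the single induction \eqref{eq:key}, which
applies directly to vectors (Lemma~\ref{lem:swap}). We recover all three
theorems of~\cite{BMS20}: $i)$ existence of the steady state
(Theorem~\ref{th:steady}); $ii)$ consistency (Theorem~\ref{th:weak}); and
$iii)$ asymptotic normality (Theorem~\ref{th:clt}).

The tools themselves are classical. The time reversal in
Theorem~\ref{th:steady} is that of~\cite{MBMS,BMS20}, and comparison with a
centralized recursion is customary for adaptive networks~\cite{Sayed,ChenSayed}.
Exchanging a summand by means of Taylor's formula is Lindeberg's
idea~\cite{Lindeberg}, and the rescaling of test functions comes from
Zolotarev's metrics and the contraction method~\cite{Zolotarev,NR}. For a single
scalar stream, the Gaussian limit is Gerber's discounted central limit
theorem~\cite{Gerber}. The argument closest to Lemma~\ref{lem:swap} is
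Katriel's proof of that theorem by contraction in a Fourier
metric~\cite{Katriel}; our version avoids transforms and also covers vectors and
the weak law. Related Gaussian limits in stochastic approximation are obtained
through characteristic functions in~\cite{CMM}, Stein's method in~\cite{Haque},
and Lindeberg replacement in~\cite{Seo}.

\section{ASL Strategy}
There are $N$ agents and a set $\Theta$ of $H$ hypotheses, of which $\theta_0$
is true. Agent $k$ has likelihood functions $L_k(\cdot|\theta)$ and, at time
$i\ge1$, observes $\bm{\xi}_{k,i}\sim L_k(\cdot|\theta_0)$. The tuples
$(\bm{\xi}_{1,i},\ldots,\bm{\xi}_{N,i})$ are independent and identically
distributed (i.i.d.) over $i$. The entries of a tuple may be dependent.

The combination matrix $A=[a_{\ell k}]$ is nonnegative and its columns sum to
one. The network is strongly connected in the sense of~\cite{Sayed,BMS21}: paths
of positive weight lead from every agent to every other, and some agent has a
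self-loop of positive weight. Since a path can visit that agent and wait there,
some power $A^n$ has only positive entries. We write $\pi$ for the Perron
eigenvector, i.e., the probability vector with positive entries such that
$A\pi=\pi$.

\subsection{Algorithm and Assumptions}
Fix a step-size $0<\delta<1$ and set $r\triangleq1-\delta$. The beliefs
$\bm{\mu}_{k,i}$ evolve according to
\begin{align}
\bm{\psi}_{k,i}(\theta)&\propto
\bm{\mu}^{r}_{k,i-1}(\theta)\,L_k^{\delta}(\bm{\xi}_{k,i}|\theta),
\label{eq:adapt}\\
\bm{\mu}_{k,i}(\theta)&\propto
\prod_{\ell=1}^N\bm{\psi}_{\ell,i}(\theta)^{a_{\ell k}},
\label{eq:combine}
\end{align}
where $\propto$ denotes normalization over $\Theta$. For $\theta\ne\theta_0$,
the log-likelihood and log-belief ratios are
\[
\bm{x}_{k,i}(\theta)\triangleq
\log\frac{L_k(\bm{\xi}_{k,i}|\theta_0)}{L_k(\bm{\xi}_{k,i}|\theta)},
\quad
\lam_{k,i}(\theta)\triangleq
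\log\frac{\bm{\mu}_{k,i}(\theta_0)}{\bm{\mu}_{k,i}(\theta)}.
\]
They form vectors $\bm{x}_{k,i}$ and $\lam_{k,i}$ in $\mathbb{R}^{H-1}$, which
we equip with the Euclidean norm $\|\cdot\|$. The following assumptions are
those of~\cite{BMS20}.

\begin{assumption}[Initialization]\label{as:init}
$\bm{\mu}_{k,0}(\theta)>0$ for all $k$ and $\theta$.\hfill$\square$
\end{assumption}

\begin{assumption}[Finite divergences]\label{as:kl}
$d_k(\theta)\triangleq\E[\bm{x}_{k,i}(\theta)]$ is finite for all $k$ and
$\theta\ne\theta_0$.\hfill$\square$
\end{assumption}

\begin{assumption}[Identifiability]\label{as:id}
$\max_k d_k(\theta)>0$ for all $\theta\ne\theta_0$.\hfill$\square$
\end{assumption}

Observe that $\E[e^{-\bm{x}_{k,i}(\theta)}]\le1$. Since $x\ge1-e^{-x}$, we have
$d_k(\theta)\ge0$. Since $\max(-x,0)\le e^{-x}$, Assumption~\ref{as:kl} gives
\begin{equation}
M\triangleq\max_k\E\|\bm{x}_{k,i}\|<\infty .
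\label{eq:M}
\end{equation}
In particular, all beliefs stay positive almost surely.

Each agent selects a hypothesis of largest belief, with ties broken
arbitrarily. Let $p^{(\delta)}_{k,i}$ be the probability that agent $k$ errs at
time $i$, and define the {\em steady-state} error probability
\begin{equation}
p_k^{(\delta)}\triangleq\limsup_{i\to\infty}p^{(\delta)}_{k,i}.
\label{eq:perr}
\end{equation}
This agrees with the ordinary limit used in~\cite{BMS20} whenever the latter
exists. Existence, which our proofs do not need, is examined in
Section~\ref{sec:nolimit} and Appendix~\ref{ap:atoms}.

\subsection{Network Average}
The limit laws are expressed in terms of
\begin{equation}
\xnet{i}\triangleq\sum_{\ell=1}^N\pi_\ell\,\bm{x}_{\ell,i},
\qquad
\mnet\triangleq\E[\xnet{i}].
\end{equation}
When the log-likelihood ratios have finite variances, $\Cnet$ denotes the
covariance matrix of $\xnet{i}$, which may be singular. For independent agents
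it equals $\sum_\ell\pi_\ell^2\,\mathrm{Cov}(\bm{x}_{\ell,i})$, the matrix
appearing in~\cite{BMS20}.

\section{Steady-State Analysis}
We write $\rightsquigarrow$ for convergence in distribution and use three of its
basic properties~\cite{Billingsley}. The relation
$\bm{y}_i\rightsquigarrow\bm{y}$ holds if $\E f(\bm{y}_i)\to\E f(\bm{y})$ for
all smooth compactly supported $f$. It is unaffected by adding terms that vanish
in probability. It implies
$\limsup_i\P(\bm{y}_i\in F)\le\P(\bm{y}\in F)$ for closed sets $F$.

The normalizations in \eqref{eq:adapt}--\eqref{eq:combine} cancel in the belief
ratios, so
\begin{equation}
\lam_{k,i}=\sum_{\ell=1}^N a_{\ell k}
\big(r\,\lam_{\ell,i-1}+\delta\,\bm{x}_{\ell,i}\big).
\label{eq:rec}
\end{equation}
Iterating this relation yields
\begin{align}
\lam_{k,i}={}&r^i\sum_{\ell=1}^N[A^i]_{\ell k}\,\bm{\lambda}_{\ell,0}
\nonumber\\
&+\sum_{\ell=1}^N\delta\sum_{m=0}^{i-1}
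r^m[A^{m+1}]_{\ell k}\,\bm{x}_{\ell,i-m}.
\label{eq:unroll}
\end{align}

\begin{theorem}[Existence of the steady state]\label{th:steady}
Let Assumptions~\ref{as:init} and~\ref{as:kl} hold. Each inner series in
\begin{equation}
\lam_k\triangleq\sum_{\ell=1}^N\delta\sum_{m=0}^{\infty}
r^m[A^{m+1}]_{\ell k}\,\bm{x}_{\ell,m+1}
\label{eq:series}
\end{equation}
converges absolutely almost surely, and
\begin{equation}
\boxed{\lam_{k,i}\stackrel{i\to\infty}{\rightsquigarrow}\lam_k}
\end{equation}
\end{theorem}

\begin{proof}
The entries of $A^{m+1}$ lie in $[0,1]$, and
$\delta\sum_m r^m\|\bm{x}_{\ell,m+1}\|$ has expectation at most $M$, so it is
finite almost surely. The first term of \eqref{eq:unroll} tends to zero.
Reversing the first $i$ data tuples preserves their joint law and turns the
second term into the $i$-th partial sum of \eqref{eq:series}.
\end{proof}

\section{Small-$\delta$ Analysis}
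The analysis consists of two comparisons. The first is between agent $k$ and a
fictitious isolated agent that observes the network average, whose steady state
is
\begin{equation}
\lnet\triangleq\delta\sum_{m=0}^\infty r^m\,\xnet{m+1}.
\label{eq:central}
\end{equation}

\begin{lemma}[Removing the network]\label{lem:net}
Under Assumption~\ref{as:kl}, there is a constant $K$ such that, for all $k$ and
$\delta$,
\begin{equation}
\E\big\|\lam_k-\lnet\big\|\le K\delta .
\label{eq:net}
\end{equation}
\end{lemma}

\begin{proof}
Let $b_m\triangleq\sum_\ell|[A^m]_{\ell k}-\pi_\ell|\le2$. Subtracting
\eqref{eq:central} from \eqref{eq:series} term by term bounds the left side of
\eqref{eq:net} by $\delta M\sum_m b_m$. This sum is finite by Doeblin's
argument. If $\eta>0$ is the smallest entry of $A^n$, then $A^n-\eta\one\one\T$
is nonnegative, has column sums $1-N\eta$, and acts as $A^n$ on vectors whose
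entries sum to zero. Hence $b_{m+n}\le(1-N\eta)b_m$, and we may take
$K=2nM/(N\eta)$.
\end{proof}

The error in \eqref{eq:net} is negligible even on the scale $\sqrt\delta$, so
only the isolated agent remains to be studied. The second comparison changes its
data. Fix $q\in\{1,2\}$, the number of moments to be matched, and put
$\varepsilon\triangleq\delta^{1/q}$. For an integrable random vector $\bm{u}$
with i.i.d.\ copies $\bm{u}_0,\bm{u}_1,\ldots$, define
\begin{equation}
S(\bm{u})\triangleq\varepsilon\sum_{m=0}^\infty r^m\bm{u}_m ,
\label{eq:S}
\end{equation}
which converges almost surely as in Theorem~\ref{th:steady}. Let
$\mathcal{F}_q$ be the class of bounded smooth functions
$f:\mathbb{R}^{H-1}\to\mathbb{R}$ whose derivatives of orders $q$ and $q+1$
along every unit direction are at most $1$ in absolute value. Every smooth
compactly supported function is a multiple of a $1$-Lipschitz member of
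$\mathcal{F}_q$.

\begin{lemma}[Exchanging the data]\label{lem:swap}
Let $\bm{u}$ and $\bm{v}$ have zero mean and finite $q$-th moments. If $q=2$,
let them also have the same covariance matrix. Then, for all
$f\in\mathcal{F}_q$,
\begin{equation}
\big|\E f(S(\bm{u}))-\E f(S(\bm{v}))\big|\le\omega(\delta),
\label{eq:swap}
\end{equation}
where
\begin{align}
\omega(\delta)\triangleq{}&
\E\big[\|\bm{u}\|^q\min(2,\varepsilon\|\bm{u}\|)\big]\nonumber\\
&+\E\big[\|\bm{v}\|^q\min(2,\varepsilon\|\bm{v}\|)\big]
\stackrel{\delta\to0}{\longrightarrow}0 .
\label{eq:omega}
\end{align}
\end{lemma}

The proof is the induction \eqref{eq:key}, carried out in
Appendix~\ref{ap:swap}. In both applications below we take
$\bm{u}=\xnet{1}-\mnet$.

\subsection{Consistent Learning}

\begin{theorem}[Consistency]\label{th:weak}
Let Assumptions~\ref{as:init} and~\ref{as:kl} hold. For every agent $k$,
\begin{equation}
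\lam_k\stackrel{\delta\to0}{\longrightarrow}\mnet
\quad\textnormal{in probability}.
\label{eq:weak}
\end{equation}
If Assumption~\ref{as:id} holds as well, then
\begin{equation}
\boxed{\lim_{\delta\to0}p_k^{(\delta)}=0}
\end{equation}
\end{theorem}

\begin{proof}
Take $q=1$ and $\bm{v}=0$. The weights $\delta r^m$ sum to one, so
$S(\bm{u})=\lnet-\mnet$, while $S(\bm{v})=0$. By Lemma~\ref{lem:swap},
$\lnet-\mnet$ tends to zero in distribution, and hence in probability.
Lemma~\ref{lem:net} now gives \eqref{eq:weak}.

An error requires some log-belief ratio to be nonpositive. This is a closed
condition, so Theorem~\ref{th:steady} implies
\[
p_k^{(\delta)}\le
\P\Big(\min_{\theta\ne\theta_0}\lam_k(\theta)\le0\Big).
\]
Under Assumption~\ref{as:id}, every entry $\sum_\ell\pi_\ell d_\ell(\theta)$ of
$\mnet$ is positive, and the right side vanishes by \eqref{eq:weak}.
\end{proof}

\subsection{Normal Approximation}
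Let $\mathscr{G}(0,C)$ denote the centered Gaussian law with covariance matrix
$C$.

\begin{theorem}[Gaussian limit]\label{th:clt}
Let Assumptions~\ref{as:init} and~\ref{as:kl} hold, and suppose that
$\E\|\bm{x}_{\ell,i}\|^2<\infty$ for all $\ell$. For every agent $k$,
\begin{equation}
\boxed{\frac{\lam_k-\mnet}{\sqrt\delta}
\stackrel{\delta\to0}{\rightsquigarrow}
\mathscr{G}\Big(0,\frac{\Cnet}{2}\Big)}
\label{eq:clt}
\end{equation}
\end{theorem}

\begin{proof}
Take $q=2$ and $\bm{v}\sim\mathscr{G}(0,\Cnet)$. Now
$S(\bm{u})=(\lnet-\mnet)/\sqrt\delta$. The series $S(\bm{v})$ has independent
centered Gaussian terms and $\delta\sum_m r^{2m}=1/(2-\delta)$, so it has the
law of $\bm{v}/\sqrt{2-\delta}$. For every $1$-Lipschitz $f\in\mathcal{F}_2$,
Lemmas~\ref{lem:net} and~\ref{lem:swap} give
\begin{multline}
\bigg|\E f\bigg(\frac{\lam_k-\mnet}{\sqrt\delta}\bigg)
-\E f\bigg(\frac{\bm{v}}{\sqrt{2-\delta}}\bigg)\bigg|\\
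\le K\sqrt\delta+\omega(\delta).
\label{eq:bound}
\end{multline}
As $\delta\to0$, the right side vanishes and the second expectation tends to
$\E f(\bm{v}/\sqrt2)$.
\end{proof}

For independent agents, \eqref{eq:clt} is Theorem~3 of~\cite{BMS20}. The proof
also shows that the error in \eqref{eq:bound} is $O(\sqrt\delta)$ when third
moments are finite. Moreover, by Lemma~\ref{lem:net}, the convergence holds
jointly over $k$, with all agents sharing the same Gaussian vector.

\begin{remark}[Moments]
The moment expansions of~\cite{BMS20} were not used, but they follow quickly.
Lemma~\ref{lem:net} gives $\E[\lam_k]=\mnet+O(\delta)$. With finite variances,
independence over time shows that $\lam_k$ has covariance matrix
\[
\delta^2\sum_{m=0}^\infty r^{2m}\big(\Cnet+O(b_{m+1})\big)
=\frac{\delta}{2}\,\Cnet+O(\delta^2),
\]
because $\sum_m b_m<\infty$.\hfill$\square$
\end{remark}

\section{Illustrative Examples}
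Two examples with $H=2$ explain conventions adopted above. Neither is part of
the proof.

\subsection{Role of the Self-Loop}
Let two independent agents have identically distributed log-likelihood ratios of
variance $\sigma^2>0$, and let $a_{12}=a_{21}=1$. Then \eqref{eq:series} is a
discounted sum of a single i.i.d.\ stream, and its rescaled limit has variance
$\sigma^2/2$. On the other hand, $\Cnet/2=\sigma^2/4$. Thus \eqref{eq:clt} can
fail on periodic graphs, which the self-loop excludes.

\subsection{Oscillating Error Probability}\label{sec:nolimit}
Let $N=4$, $w_1=(1,1,-1,-1)\T$, $w_2=(1,-1,1,-1)\T$, $w_3=(1,-1,-1,1)\T$, and
\[
A\T=\tfrac14\one\one\T+\tfrac1{12}\big(w_1w_2\T-w_3w_3\T\big).
\]
This matrix is positive and doubly stochastic, with $A\T w_1=0$,
$A\T w_2=w_1/3$, and $A\T w_3=-w_3/3$. Let the agents observe the entries of
$\bm{s}_iw_2$, where the $\bm{s}_i$ are i.i.d.\ fair signs. Let the wrong
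hypothesis have likelihood $e^{-\gamma\xi}/(2\cosh\gamma)$ for $\xi=\pm1$, with
$\gamma>0$. The four log-likelihood ratios then form the vector
$d\one+\gamma\bm{s}_iw_2$, where $d=\log\cosh\gamma>0$.

Take $\gamma$ small enough that $\delta\triangleq3d/\gamma<1$, and start the
log-belief ratios at $d\one+w_3$. Assumptions~\ref{as:init}--\ref{as:id} hold,
and \eqref{eq:rec} gives
\[
\lam_{1,i}=d\,(1+\bm{s}_i)+(-r/3)^i,\qquad i\ge1 .
\]
For large $i$, the probability $p^{(\delta)}_{1,i}$ alternates between $0$ and
$1/2$. An upper limit is therefore needed in \eqref{eq:perr} if arbitrary
dependence across agents is allowed.

\section{Conclusion}
We derived the consistency and asymptotic normality of ASL from two estimates.
Every agent is within $O(\delta)$, in mean, of an isolated agent that observes
the network average. The data of that agent can be exchanged for surrogate data
at a cost bounded by one Taylor remainder. A constant surrogate gives
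consistency, and a Gaussian surrogate gives the normal approximation.

\appendices
\section{Proof of Lemma~\ref{lem:swap}}\label{ap:swap}
The limit in \eqref{eq:omega} holds by dominated convergence.

{\em One update.} Let $f\in\mathcal{F}_q$, and let $T_y(h)$ be the Taylor
polynomial of degree $q$ of $h\mapsto f(y+h)$ at zero. By Lagrange's formula,
$f(y+h)-T_y(h)$ equals $\|h\|^q/q!$ times the difference between the values of a
$q$-th directional derivative at two points at most $\|h\|$ apart. Therefore
\[
|f(y+h)-T_y(h)|\le\|h\|^q\min(2,\|h\|).
\]
The matching moments give
$\E T_y(\varepsilon\bm{u})=\E T_y(\varepsilon\bm{v})$. Since
$\varepsilon^q=\delta$, we obtain, for every $y$,
\begin{equation}
\big|\E f(y+\varepsilon\bm{u})-\E f(y+\varepsilon\bm{v})\big|
\le\delta\,\omega(\delta).
\label{eq:one}
\end{equation}

{\em Induction.} Let $\bm{U}_i$ and $\bm{V}_i$ be the sums of the first $i$
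terms of $S(\bm{u})$ and $S(\bm{v})$, with $\bm{u}$, $\bm{v}$ and all their
copies taken independent. Set
\[
D_i\triangleq\sup_{f\in\mathcal{F}_q}
\big|\E f(\bm{U}_i)-\E f(\bm{V}_i)\big|,
\]
so that $D_0=0$. The vector $\bm{U}_i$ has the law of
$r\bm{U}_{i-1}+\varepsilon\bm{u}$, and $\bm{V}_i$ has the law of
$r\bm{V}_{i-1}+\varepsilon\bm{v}$. We pass from one to the other in two moves:
\[
r\bm{U}_{i-1}+\varepsilon\bm{u}
\;\to\; r\bm{V}_{i-1}+\varepsilon\bm{u}
\;\to\; r\bm{V}_{i-1}+\varepsilon\bm{v}.
\]
For $f\in\mathcal{F}_q$ and fixed $c$, the function $y\mapsto f(ry+c)/r$ belongs
to $\mathcal{F}_q$ by the chain rule. Conditioning on $\bm{u}$ thus shows that
the first move changes $\E f$ by at most $rD_{i-1}$. Conditioning on
$\bm{V}_{i-1}$ and using \eqref{eq:one} shows that the second changes it by at
most $\delta\,\omega(\delta)$. Hence
\[
D_i\le(1-\delta)D_{i-1}+\delta\,\omega(\delta),
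\]
and $D_i\le\omega(\delta)$ for all $i$. Letting $i\to\infty$ gives
\eqref{eq:swap} by bounded convergence.\hfill$\blacksquare$

\section{Convergence of the Error Probability}\label{ap:atoms}
This supplement is not used in Theorems~\ref{th:steady}--\ref{th:clt}. It shows
that the oscillation in Section~\ref{sec:nolimit} is confined to degenerate
models. The absence of atoms on which it rests is an instance of a theorem of
L\'evy~\cite{Levy}; we verify it by the standard largest-atom argument.

\begin{lemma}[Existence of the limit]
Let Assumptions~\ref{as:init}--\ref{as:id} hold. If no entry of $\xnet{1}$ is
almost surely constant, or if the agents are independent, then
$p^{(\delta)}_{k,i}$ converges as $i\to\infty$.
\end{lemma}

\begin{proof}
The error event lies between $\{\min_\theta\lam_{k,i}(\theta)<0\}$ and
$\{\min_\theta\lam_{k,i}(\theta)\le0\}$. By Theorem~\ref{th:steady}, it suffices
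to show that $\P(\lam_k(\theta)=0)=0$ for each $\theta\ne\theta_0$. Put
$\bm{z}=\xnet{1}(\theta)$ and $\bm{y}=\lnet(\theta)$, and let $Q(\cdot)$ denote
the largest point mass of a random variable.

Suppose first that $\bm{z}$ is not constant. We have
$\bm{y}=\delta\bm{z}+r\bm{y}'$, where $\bm{y}'$ has the law of $\bm{y}$ and is
independent of $\bm{z}$. If $Q(\bm{y})>0$, this mass is attained on a finite
nonempty set $\mathcal{M}$. For $c\in\mathcal{M}$, conditioning on $\bm{z}$
forces $(c-\delta\bm{z})/r\in\mathcal{M}$ almost surely. The largest and
smallest $c$ give $\max\mathcal{M}\le\bm{z}\le\min\mathcal{M}$, a contradiction.
So $\bm{y}$ has a continuous, hence uniformly continuous, distribution function.

Adding an independent variable cannot increase $Q$. Dropping the terms $m<j$
from \eqref{eq:series}, dividing by $r^j$, and shifting time therefore gives
$Q(\lam_k(\theta))\le Q(\bm{y}_j)$, where
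\[
\bm{y}_j\triangleq\sum_{\ell=1}^N\delta\sum_{m=0}^\infty
r^m[A^{j+m+1}]_{\ell k}\,\bm{x}_{\ell,m+1}(\theta).
\]
As in Lemma~\ref{lem:net}, $\E|\bm{y}_j-\bm{y}|\le\delta M\sum_{m>j}b_m\to0$.
For $t>0$,
\[
Q(\bm{y}_j)\le\P(|\bm{y}_j-\bm{y}|>t)+\sup_c\P(|\bm{y}-c|\le t).
\]
Letting $j\to\infty$ and then $t\to0$ shows that $\lam_k(\theta)$ has no atoms.

Finally, if $\bm{z}$ is constant and the agents are independent, then each
$\bm{x}_{\ell,i}(\theta)$ equals the constant $d_\ell(\theta)\ge0$. In this case
$\lam_k(\theta)>0$ by Assumption~\ref{as:id} and the positivity of $A^n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Nedic}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for
distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control},
vol.~62, 2017.

\bibitem{Lalitha}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed
hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

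\bibitem{Book}
V.~Matta, V.~Bordignon, and A.~H. Sayed, \emph{Social Learning: Opinion
Formation and Decision-Making over Graphs}. Now Publishers, 2025.

\bibitem{BMS20}
V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Adaptation in online social
learning,'' in \emph{Proc. EUSIPCO}, 2020, arXiv:2003.01948.

\bibitem{BMS21}
V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Adaptive social learning,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, 2021, arXiv:2004.02494.

\bibitem{MBMS}
V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Diffusion-based adaptive
distributed detection: Steady-state performance in the slow adaptation
regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1401.5742.

\bibitem{Sayed}
A.~H. Sayed, ``Adaptation, learning, and optimization over networks,''
\emph{Found. Trends Mach. Learn.}, vol.~7, pp.~311--801, 2014.

\bibitem{ChenSayed}
J.~Chen and A.~H. Sayed, ``On the learning behavior of adaptive networks, Part
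II: Performance analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015,
arXiv:1312.7580.

\bibitem{Lindeberg}
J.~W. Lindeberg, ``Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung,'' \emph{Math. Z.}, vol.~15, pp.~211--225, 1922.

\bibitem{Zolotarev}
V.~M. Zolotarev, ``Approximation of distributions of sums of independent random
variables with values in infinite-dimensional spaces,'' \emph{Theory Probab.
Appl.}, vol.~21, pp.~721--737, 1976.

\bibitem{NR}
R.~Neininger and L.~R\"uschendorf, ``A general limit theorem for recursive
algorithms and combinatorial structures,'' \emph{Ann. Appl. Probab.}, vol.~14,
pp.~378--418, 2004.

\bibitem{Gerber}
H.~U. Gerber, ``The discounted central limit theorem and its Berry--Ess\'een
analogue,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~389--392, 1971.

\bibitem{Katriel}
G.~Katriel, ``A quantitative discounted central limit theorem using the Fourier
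metric,'' arXiv:1804.02855, 2018.

\bibitem{CMM}
Z.~Chen, S.~Mou, and S.~T. Maguluri, ``Stationary behavior of constant stepsize
SGD type algorithms: An asymptotic characterization,'' arXiv:2111.06328, 2021.

\bibitem{Haque}
S.~U. Haque, Z.~Wang, Z.~Zhang, and S.~T. Maguluri, ``How accurately can a
Gaussian approximate stochastic approximation iterates?'' arXiv:2602.13906,
2026.

\bibitem{Seo}
J.~Seo, ``Sharp stationary Gaussian approximation for constant-stepsize SGD,''
arXiv:2609.39144, 2026.

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed. Wiley,
1999.

\bibitem{Levy}
P.~L\'evy, ``Sur les s\'eries dont les termes sont des variables \'eventuelles
ind\'ependantes,'' \emph{Studia Math.}, vol.~3, pp.~119--155, 1931.

\end{thebibliography}

\end{document}
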